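\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\gin}{g_i^{\rm in}}
\newcommand{\gout}{g_i^{\rm out}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\bn}{\mathbf n}
\newcommand{\br}{\mathbf r}
\newcommand{\bS}{\mathbf S}

\begin{document}

\title{Entropy inequalities for finite sampling: the correction factor and asymptotically sharp logarithmic Sobolev constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drawing $n$ of $N$ items without replacement multiplies the variance of a sum by $(N-n)/(N-1)$. We show that the same factor, up to a relative error of order $(\log N)/N$, can be put into the tensorization inequality for entropy. To achieve this, both the sample and its complement must be resampled, with weights that are asymptotically forced. Bennett bounds with the correction follow for nonlinear statistics with bounded increments and conditional variances.

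We then determine three constants up to a factor $1+o(1)$ as $N\to\infty$, uniformly in the sample sizes: the modified logarithmic Sobolev constant and the logarithmic Sobolev constant for two samples (the Bernoulli--Laplace model), and the logarithmic Sobolev constant for any number of samples (the multislice). The first agrees in the limit with the constant for independent Bernoulli sampling. The second is asymptotically attained by point masses, and for equal samples it exceeds its independent counterpart by the factor $2\log 2$.
\end{abstract}

\section{Introduction: the finite-sampling correction and entropy}

Let $S$ be a sample of size $n$ drawn without replacement from $[N]=\{1,\dots,N\}$, that is, a uniformly distributed $n$-subset. Throughout, $1\le n\le N-1$ and
\[
m\equiv N-n,\qquad p\equiv\frac nN,\qquad q\equiv\frac mN,\qquad f_n\equiv\frac{n-1}{N-1}.
\]
If item $i$ carries a number $c_i$, and these numbers have variance $\sigma_N^2$, then
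\[
\Var\Big(\sum_{i\in S}c_i\Big)=n(1-f_n)\sigma_N^2=\frac{mn}{N-1}\,\sigma_N^2 .
\]
Serfling \cite{Se} put the slightly larger factor $1-(n-1)/N$ into Hoeffding's exponential bound. Greene and Wellner \cite{GW} derived a Bennett bound with the factor $1-f_n$ for hypergeometric variables. They conjectured that this factor also governs a nonlinear statistic, the supremum of the finite-sampling empirical process. They linked the conjecture to two-sample tests by viewing $S$ and $S^c$ as the two samples.

This raises a wider question. Does the correction belong to a few special statistics, or can it be built into the inequalities from which exponential bounds for general statistics are derived? For independent observations these are inequalities for the entropy
\[
\Ent(g)\equiv E(g\log g)-(Eg)\log Eg,\qquad g\ge0;
\]
see \cite{BLM}. The basic one is tensorization: if $g$ is a function of independent variables $Y_1,\dots,Y_n$, then
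\begin{equation}\label{eq:iid}
\Ent(g)\le\sum_{i=1}^nE\Ent(g\mid Y_j,\ j\ne i).
\end{equation}
Two others are the logarithmic Sobolev inequality and its modified form. We find the asymptotically sharp finite-sampling versions of all three.

Given $S$, choose $I$ uniformly from $S$ and, independently, $J$ uniformly from $S^c$. Put
\[
S^-\equiv S\setminus\{I\},\qquad S^+\equiv S\cup\{J\},\qquad S'\equiv S^-\cup\{J\}.
\]
The move from $S$ to $S'$ is one step of the Bernoulli--Laplace urn. Let $M_{n,m}$ and $L_{n,m}$ be the smallest constants such that, for all positive functions $g$ of $S$,
\begin{align}
\Ent(g)&\le M_{n,m}\cdot\tfrac12E\Big\{(g(S)-g(S'))\log\frac{g(S)}{g(S')}\Big\},\label{eq:M}\\
\Ent(g)&\le L_{n,m}\cdot\tfrac12E\big(\sqrt{g(S)}-\sqrt{g(S')}\big)^2.\label{eq:L}
\end{align}
These are the modified logarithmic Sobolev constant and the logarithmic Sobolev constant.

The corresponding problem for the variance has an exact answer \cite{DSh}:
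\begin{equation}\label{eq:P}
\Var(g)\le\frac{mn}{N}\cdot\tfrac12E(g(S)-g(S'))^2,
\end{equation}
with equality for sums. For entropy, the general results known to us leave a gap of a fixed factor. The work of Gao and Quastel \cite{GQ}, Goel \cite{Go}, and Bobkov and Tetali \cite{BT} gives
\begin{equation}\label{eq:oldM}
\frac{mn}{2N}\le M_{n,m}\le\frac{mn}{N}.
\end{equation}
Diaconis and Saloff-Coste \cite{DS} studied $L_{n,m}$, Lee and Yau \cite{LY} found its order, and Bristiel and Caputo \cite{BC} obtained
\begin{equation}\label{eq:oldL}
\log\binom Nn\le L_{n,m}\le\frac1{\log2}\,\log\binom Nn .
\end{equation}

In Section 2 we prove a version of (\ref{eq:iid}) whose coefficients add up to $n(1-f_n)(1+4(\log N)/N)$. In Sections 3 and 4 we show that, as $N\to\infty$ and uniformly in $n$,
\[
M_{n,m}\sim\frac{mn}{N}\,\kappa(p),\qquad L_{n,m}\sim\log\binom Nn,
\]
where $\kappa(p)$ is the modified logarithmic Sobolev constant of one Bernoulli$(p)$ variable. Section 5 gives the asymptotic logarithmic Sobolev constant for any number of samples of any sizes. Section 6 contains comparisons.

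The two-sample proofs follow the induction of Lee and Yau, which reveals whether one item belongs to the sample. What is new is the estimate for a single step. The usual estimate charges each exchange to both of the items involved and loses a constant factor. We avoid this loss by treating together all the samples that contain a given $(n-1)$-set.

\section{An entropy inequality with the correction factor}

Following Lata{\l}a and Oleszkiewicz \cite{LO}, we work with a class of entropies. Call a continuous function $\Phi$ on $[0,\infty)$ \emph{admissible} if on $(0,\infty)$ it is twice continuously differentiable, $\Phi''>0$, and $1/\Phi''$ is concave. Examples are $x\log x$ and $x^r$ with $1<r\le2$. For $g=g(S)\ge0$ let
\[
H(g)\equiv E\Phi(g)-\Phi(Eg),\qquad H^\pm(g)\equiv E\Phi(g)-E\Phi\big(E(g\mid S^\pm)\big).
\]
Thus $H^-$ is the entropy produced by redrawing one member of the sample, like one term of (\ref{eq:iid}). Similarly $H^+$ comes from redrawing one member of the complement.

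\begin{thm}\label{thm:tens}
A. For every admissible $\Phi$, all $m,n\ge1$, and all $g\ge0$,
\begin{equation}\label{eq:tens}
H(g)\le n(1-f_n)\left\{\frac{m+2\log N}{N}\,H^-(g)+\frac{n+2\log N}{N}\,H^+(g)\right\}.
\end{equation}
B. Let $\Phi(x)=x\log x$, $N\to\infty$ and $n/N\to p_0\in(0,1)$. Suppose that
\[
H(g)\le n(1-f_n)\{u_NH^-(g)+w_NH^+(g)\}\quad\text{for all }g\ge0,
\]
where $u_N\to u$ and $w_N\to w$. Then $u+w\ge1$, with equality only if $(u,w)=(1-p_0,p_0)$.
\end{thm}

In particular, the obvious guess $H(g)\le n(1-f_n)H^-(g)$ is false, even asymptotically.

The following notation is used in Sections 2--4. For $a,b>0$ and $0\le t\le1$ put
\begin{align*}
B(a,b)&\equiv\Phi(a)-\Phi(b)-\Phi'(b)(a-b),\\
H_t(a,b)&\equiv t\Phi(a)+(1-t)\Phi(b)-\Phi(ta+(1-t)b).
\end{align*}

\begin{lem}\label{lem:two}
If $\Phi$ is admissible, then $B$ is jointly convex. Moreover, the function $t\mapsto H_t(a,b)/\{t(1-t)\}$ is convex on $(0,1)$, with limits $B(a,b)$ at $0$ and $B(b,a)$ at $1$.
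\end{lem}

\begin{proof}[\bf Proof]
Taylor's formula gives $B(a,b)=\int_0^1(1-s)(a-b)^2\Phi''(b+s(a-b))\,ds$. The integrand is jointly convex, because $1/\Phi''$ is concave and $x^2/y$ is jointly convex and decreasing in $y>0$.

Next let $\varphi(t)=\Phi(b+t(a-b))$. The integral formula for a second divided difference gives
\[
\frac{H_t(a,b)}{t(1-t)}=\iint_{r,s\ge0,\ r+s\le1}\varphi''(r+st)\,dr\,ds .
\]
This is convex in $t$, since $\Phi''$ is the reciprocal of a positive concave function and is therefore convex. The limits follow by differentiating $H_t$ at $t=0$ and $t=1$.
\end{proof}

For $i\in[N]$ let $\gin$ and $\gout$ be the restrictions of $g$ to $\{i\in S\}$ and $\{i\notin S\}$. We regard them as functions of samples from $[N]\setminus\{i\}$, with $(n,m)$ replaced by $(n-1,m)$ and $(n,m-1)$ respectively. Put
\[
a_i\equiv E(g\mid i\in S),\quad b_i\equiv E(g\mid i\notin S),\quad \epsilon\equiv\frac1{m+1},\quad b_i'\equiv\epsilon a_i+(1-\epsilon)b_i .
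\]
Write $\av{\cdot}$ for the average over $i\in[N]$. Directly from the definitions,
\begin{equation}\label{eq:chain}
H(g)=\av{H_p(a_i,b_i)}+p\av{H(\gin)}+q\av{H(\gout)}.
\end{equation}

Finally, let $T=S^-$. Let $\bar g(T)$ be the average of $g(T\cup\{l\})$ over the $m+1$ items $l\notin T$. For $i\notin T$, let $\bar g_i(T)$ be the same average with $l=i$ left out. Given $i\notin T$, the variables
\begin{equation}\label{eq:means}
g(T\cup\{i\}),\quad\bar g_i(T),\quad\bar g(T)\qquad\text{have means}\qquad a_i,\quad b_i,\quad b_i'.
\end{equation}
Note that $\av{E(\,\cdot\mid i\notin T)}$ is the expectation over a uniform pair $(T,i)$ with $i\notin T$. It may therefore also be computed by choosing $T$ first.

\begin{proof}[\bf Proof of Theorem \ref{thm:tens}]
A. By continuity we may assume $g>0$. The coefficients of $H^-$ and $H^+$ in (\ref{eq:tens}) are $\alpha_{n,m}$ and $\alpha_{m,n}$, where
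\[
\alpha_{n,m}\equiv\frac{mn(m+2\log N)}{N(N-1)}.
\]
Passing from $S$ to $S^c$ interchanges $m$ with $n$, and $H^-$ with $H^+$. If $n=1$, then $H=H^-$ and $\alpha_{1,m}\ge1$, so (\ref{eq:tens}) holds. The case $m=1$ is symmetric. We now assume $m,n\ge2$ and use induction on $N$.

The quantity $H^-(g)$ is the mean of the conditional entropy of $g$ given $T$, and $H^-(\gin)$ is the mean of the same variable given $i\in T$. Hence
\begin{equation}\label{eq:in}
\av{H^-(\gin)}=H^-(g).
\end{equation}
Put $e^-\equiv H^-(g)-\av{H^-(\gout)}$. For fixed $T$, both $g(T\cup\{i\})$ and $\bar g_i(T)$ average to $\bar g(T)$ over $i\notin T$. Lemma \ref{lem:two}, Jensen's inequality and (\ref{eq:means}) therefore give
\begin{align*}
H^-(g)&=\av{E\{B(g(T\cup\{i\}),\bar g(T))\mid i\notin T\}}\ \ge\ \av{B(a_i,b_i')},\\
e^-&=\av{E\{\Phi(\bar g_i(T))-\Phi(\bar g(T))\mid i\notin T\}}\\
&=\av{E\{B(\bar g_i(T),\bar g(T))\mid i\notin T\}}\ \ge\ \av{B(b_i,b_i')}\ \ge\ 0 .
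\end{align*}
Since $H_\epsilon(a_i,b_i)=\epsilon B(a_i,b_i')+(1-\epsilon)B(b_i,b_i')$, it follows that
\[
\frac{\av{H_\epsilon(a_i,b_i)}}{\epsilon(1-\epsilon)}\le\frac{m+1}{m}\,\{H^-(g)+me^-\}.
\]
Let $\eta=n/(n+1)$ and $e^+\equiv H^+(g)-\av{H^+(\gin)}$. By symmetry, $e^+\ge0$, $\av{H^+(\gout)}=H^+(g)$, and
\[
\frac{\av{H_\eta(a_i,b_i)}}{\eta(1-\eta)}\le\frac{n+1}{n}\,\{H^+(g)+ne^+\}.
\]

We now interpolate between these two bounds. We have $p=\theta\epsilon+(1-\theta)\eta$, where
\[
\theta=\frac{n(m^2-1)}{N(mn-1)},\qquad1-\theta=\frac{m(n^2-1)}{N(mn-1)}.
\]
Since $mn\ge N$, we have $mn/(mn-1)\le N/(N-1)$, and so
\[
pq\,\theta\,\frac{m+1}{m}\le A_{n,m}\equiv\frac{n(m+1)^2(m-1)}{mN^2(N-1)} .
\]
The convexity in $t$ from Lemma \ref{lem:two} now yields
\[
\av{H_p(a_i,b_i)}\le A_{n,m}\{H^-(g)+me^-\}+A_{m,n}\{H^+(g)+ne^+\}.
\]
Insert this bound and the induction hypothesis into (\ref{eq:chain}), and use (\ref{eq:in}). The terms involving $H^-$ and $e^-$ are
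\[
(A_{n,m}+p\alpha_{n-1,m}+q\alpha_{n,m-1})\,H^-(g)+q\,(NA_{n,m}-\alpha_{n,m-1})\,e^- .
\]
The terms involving $H^+$ and $e^+$ have the same form with $m$ and $n$ interchanged. It remains to show that the first coefficient is at most $\alpha_{n,m}$ and the second is at most $0$.

Let $c=2\log(N-1)$. Using $m^2-1\le m^2$, the first coefficient is at most
\[
\frac{mn}{N(N-1)}\left\{\frac{m+1}{N}+m+c-\frac{m-1}{N-2}\right\}
\le\frac{mn}{N(N-1)}\left\{m+c+\frac2N\right\}\le\alpha_{n,m}.
\]
The second coefficient is at most $0$ exactly when
\[
m-1+c\ge\Big(1-\frac2N\Big)\frac{(m+1)^2}{m}.
\]
For $m\ge2$ we have $9/2\le(m+1)^2/m\le m+5/2$, so it suffices that $c\ge7/2-9/N$. This holds for $4\le N\le6$ because $c\ge2\log3>2$, and for $N\ge7$ because $c\ge2\log6>7/2$.

\smallskip
B. Take $g=1+x\,1\{1\in S\}$ with $|x|<1$. Then $H(g)=H_p(1+x,1)$ and
\[
NH^-(g)=(m+1)H_\epsilon(1+x,1)\to B(1+x,1).
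\]
Likewise $NH^+(g)\to B(1,1+x)$. In the limit,
\[
\frac{H_{p_0}(1+x,1)}{p_0(1-p_0)}\le uB(1+x,1)+wB(1,1+x).
\]
Expanding both sides at $x=0$ gives
\[
\frac{x^2}2-(1+p_0)\frac{x^3}6\le(u+w)\frac{x^2}2-(u+2w)\frac{x^3}6+O(x^4).
\]
Thus $u+w\ge1$. If $u+w=1$, then taking $x$ of either sign gives $u+2w=1+p_0$, that is, $w=p_0$.
\end{proof}

Theorem \ref{thm:tens} can replace (\ref{eq:iid}) in the entropy method. We give one example, adapting an argument used for independent variables by Maurer \cite{Ma}. Let $\psi(y)\equiv2y^{-2}\{(1+y)\log(1+y)-y\}$.

\begin{cor}\label{cor:ben}
A. Let $Z$ be a real function of $S$, and let $\Delta,v>0$. Suppose that $Z-E(Z\mid S^\pm)\le\Delta$ and
\[
E\{\alpha_{n,m}\Var(Z\mid S^-)+\alpha_{m,n}\Var(Z\mid S^+)\mid S\}\le v .
\]
Then for all $t>0$,
\[
P(Z-EZ\ge t)\le\exp\left(-\frac{t^2}{2v}\,\psi\Big(\frac{\Delta t}{v}\Big)\right).
\]
B. Let $c_1,\dots,c_N$ be points of a Hilbert space with diameter $\Delta>0$, mean $\bar c$, and variance $\sigma_N^2=N^{-1}\sum_i\|c_i-\bar c\|^2$. If $F$ is $1$-Lipschitz, then part A applies to $Z=F(\sum_{i\in S}c_i)$ with
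\[
v=n(1-f_n)\sigma_N^2\left(1+\frac{3\log N}{m\wedge n}\right).
\]
\end{cor}

\begin{proof}[\bf Proof]
A. Take $\Phi(x)=x\log x$, $\lambda>0$ and $Y=E(Z\mid S^-)$. Put
\[
\chi(x)=xe^x-e^x+1=x^2\int_0^1se^{sx}\,ds,
\]
so that $\chi(x)/x^2$ is increasing. The entropy of a positive variable $g$ is at most $EB(g,b)$ for any constant $b>0$. Applying this given $S^-$,
\[
H^-(e^{\lambda Z})\le E\{e^{\lambda Y}\chi(\lambda(Z-Y))\}
\le\frac{\chi(\lambda\Delta)}{\Delta^2}\,E\{e^{\lambda Z}\Var(Z\mid S^-)\}.
\]
The last step uses $e^{\lambda Y}\le E(e^{\lambda Z}\mid S^-)$. The same bound holds with $S^+$.

By Theorem \ref{thm:tens}, the function $G(\lambda)=\log Ee^{\lambda(Z-EZ)}$ satisfies $\lambda G'-G\le v\chi(\lambda\Delta)/\Delta^2$. Dividing by $\lambda^2$ and integrating (Herbst's argument) gives $G(\lambda)\le v(e^{\lambda\Delta}-1-\lambda\Delta)/\Delta^2$. Markov's inequality, optimized over $\lambda$, gives the claim.

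\smallskip
B. One exchange moves $Z$ by at most $\Delta$. Let $U$ and $W$ be the sums of $\|c_i-\bar c\|^2$ over $S$ and $S^c$, so that $U+W=N\sigma_N^2$. A $1$-Lipschitz map does not increase variance. Hence
\[
E\{\Var(Z\mid S^-)\mid S\}\le\frac{W+U/n}{m+1},\qquad
E\{\Var(Z\mid S^+)\mid S\}\le\frac{U+W/m}{n+1}.
\]
In the resulting bound the coefficient of $U$ is $mn/\{N(N-1)\}$ times
\[
\frac{n+2\log N}{n+1}+\frac{m+2\log N}{n(m+1)}\le1+\frac{2\log N}{n}+\frac{2\log N}{N}\le1+\frac{3\log N}{m\wedge n}.
\]
By symmetry the same bound holds for the coefficient of $W$.
\end{proof}

The sum $\sum_{i\in S}(c_i-\bar c)$ equals $mn/N$ times the difference of the two sample means. Part B therefore covers the permutation distributions of the square roots of the two-sample Cram\'er--von Mises and kernel mean discrepancy statistics.

\section{The modified logarithmic Sobolev constant}

From now on $\Phi(x)=x\log x$. For $0<p<1$ define
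\[
\kappa(p)\equiv\sup_{a,b>0,\ a\ne b}\ \frac{H_p(a,b)}{p(1-p)(a-b)\log(a/b)},
\]
and put $\kappa(0)=\kappa(1)=1$. This is the best constant in $\Ent(g)\le\kappa\,\mathrm{Cov}(g,\log g)$ for a function of one Bernoulli$(p)$ variable.

Clearly $\kappa(p)=\kappa(1-p)$, and letting $a\to b$ gives $\kappa\ge1/2$. Since $B(a,b)+B(b,a)=(a-b)\log(a/b)$, Lemma \ref{lem:two} shows that $\kappa$ is convex on $(0,1)$ and that $\kappa(p)\le p\vee(1-p)$. In particular $\kappa(1/2)=1/2$. Letting $p\to0$ and then $a/b\to\infty$ gives $\kappa(0+)=1$. Thus $\kappa$ is continuous on $[0,1]$.

\begin{thm}\label{thm:mlsi}
As $N\to\infty$, uniformly in $1\le n\le N-1$,
\[
\frac{mn}{N}\,\kappa(p)\le M_{n,m}\le(1+o(1))\,\frac{mn}{N}\,\kappa(p).
\]
\end{thm}

We first record the induction of \cite{LY} in the form we need. For a symmetric function $\Psi\ge0$ let $\cD(g)\equiv\frac12E\Psi(g(S),g(S'))$. For $1\le s\le N$ let $X_s\equiv|S\cap[s]|$, which is hypergeometric, and let $p_s\equiv X_s/s$.

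\begin{lem}\label{lem:LY}
Suppose that $\av{H_p(a_i,b_i)}\le\gamma_{n,m}\cD(g)$ for all $m,n\ge1$ and all $g>0$. Put $\gamma_{0,m}=\gamma_{n,0}=0$. Then
\[
\Ent(g)\le\Gamma_{n,m}\cD(g),\qquad\text{where}\quad\Gamma_{n,m}\equiv\sum_{s=2}^NE\gamma_{X_s,\,s-X_s}.
\]
\end{lem}

\begin{proof}[\bf Proof]
Conditioning on whether $N\in S$ gives $\Gamma_{n,m}=\gamma_{n,m}+p\Gamma_{n-1,m}+q\Gamma_{n,m-1}$, with $\Gamma=0$ when an index vanishes.

If $n\ge2$, then $\cD(\gin)$ is the mean of $\frac12\Psi(g(S),g(S'))$ given $i\in S\cap S'$. Since $|S\cap S'|=n-1$ is constant, $\av{\cD(\gin)}=\cD(g)$. If $n=1$, then $H(\gin)=0$. The same statements hold for $\gout$ with $m$ in place of $n$. The lemma now follows from (\ref{eq:chain}) by induction on $N$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:mlsi}]
Let $\Psi(a,b)=(a-b)\log(a/b)$, which is jointly convex by Lemma \ref{lem:two}. If $g$ equals $a$ on $\{1\in S\}$ and $b$ elsewhere, then $\Ent(g)=H_p(a,b)$ and $\cD(g)=\Psi(a,b)/N$. This proves the lower bound.

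For the upper bound, note that given $T=S^-$ the pair $(S,S')$ is a uniform pair of distinct $n$-sets containing $T$. By Jensen's inequality and (\ref{eq:means}),
\begin{align}
\frac{m}{m+1}\,\cD(g)&=E\,\mathrm{Cov}(g,\log g\mid T)\nonumber\\
&=\av{E\{\Psi(g(T\cup\{i\}),\bar g(T))\mid i\notin T\}}\ \ge\ \av{\Psi(a_i,b_i')}.\label{eq:jen}
\end{align}
Put $p'=(n-1)/N$. Since $p'a_i+(1-p')b_i'=pa_i+qb_i$, we have
\[
H_p(a_i,b_i)=H_{p'}(a_i,b_i')+\frac{m+1}{N}\,H_\epsilon(a_i,b_i).
\]
The first term is at most $p'(1-p')\kappa(p')\Psi(a_i,b_i')$. For the second, concavity of the logarithm gives $\epsilon\log(a_i/b_i')+(1-\epsilon)\log(b_i/b_i')\le0$, and so
\begin{align*}
H_\epsilon(a_i,b_i)&=\epsilon a_i\log\frac{a_i}{b_i'}+(1-\epsilon)b_i\log\frac{b_i}{b_i'}\\
&\le\epsilon(a_i-b_i)\log\frac{a_i}{b_i'}=\frac{\Psi(a_i,b_i')}{m}.
\end{align*}
Together with (\ref{eq:jen}) this yields
\[
\av{H_p(a_i,b_i)}\le\Big\{p'q\,\kappa(p')+\frac1N\Big\}\cD(g)
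=pq\Big\{\kappa(p')+\frac{1/q-\kappa(p')}{n}\Big\}\cD(g).
\]

Suppose that $n\le m$. If $n\ge\sqrt N$, the last fraction is at most $2/\sqrt N$. If $n<\sqrt N$, it tends to $0$ uniformly because $\kappa(0+)=1$. Also $\kappa(p')-\kappa(p)\to0$ uniformly. The case $n>m$ follows by passing to $S^c$. Thus Lemma \ref{lem:LY} applies with
\[
\gamma_{n,m}=pq\,\{\kappa(p)+\xi_N\}
\]
for a sequence $0\le\xi_N\to0$ that does not depend on $n$.

It remains to sum. The product $X_s(s-X_s)$ counts the pairs $(i,j)\in[s]^2$ with $i\in S$ and $j\notin S$. By exchangeability,
\[
E\gamma_{X_s,\,s-X_s}=\frac{s-1}{s}\cdot\frac{mn}{N(N-1)}\,E\{\kappa(p_s)+\xi_s\mid1\in S,\ 2\notin S\}.
\]
Under this conditioning $X_s-1$ is hypergeometric, with $s-2$ draws from $N-2$ items of which $n-1$ are marked. So $p_s$ has variance at most $1/(4s)$, and its mean is within $1/s$ of $p$. By uniform continuity, the conditional mean of $\kappa(p_s)$ is at most $\kappa(p)+\xi_s'$, where $0\le\xi_s'\to0$ does not depend on $m$ or $n$. Therefore
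\[
M_{n,m}\le\frac{mn}{N}\left\{\kappa(p)+\frac1{N-1}\sum_{s=2}^N(\xi_s+\xi_s')\right\}.
\]
The average tends to $0$ and $\kappa\ge1/2$, so the theorem follows.
\end{proof}

\begin{cor}
Let $m=n$. Suppose that $(mn/N)\,E\{(Z(S)-Z(S'))_+^2\mid S\}\le v$. Then
\[
P(Z-EZ\ge t)\le\exp\left(-(1-o(1))\frac{t^2}{2v}\right)\qquad\text{for all }t>0,
\]
where $o(1)$ tends to $0$ as $N\to\infty$ and depends only on $N$.
\end{cor}

\begin{proof}[\bf Proof]
For $\lambda>0$ we have $\cD(e^{\lambda Z})\le\lambda^2E\{e^{\lambda Z(S)}(Z(S)-Z(S'))_+^2\}$. Theorem \ref{thm:mlsi} with $\kappa(1/2)=1/2$ gives $\Ent(e^{\lambda Z})\le(1+o(1))\frac12v\lambda^2Ee^{\lambda Z}$. Herbst's argument completes the proof.
\end{proof}

Under the same hypothesis (\ref{eq:P}) gives $\Var(Z)\le v$. So for equal samples nothing is lost, asymptotically, in passing from this variance bound to an exponential bound.

\section{The logarithmic Sobolev constant for two samples}

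Let $h(x)\equiv-x\log x-(1-x)\log(1-x)$.

\begin{thm}\label{thm:lsi}
For all $m,n\ge1$,
\begin{align*}
\log\binom Nn\le L_{n,m}&\le\log\binom Nn+h(p)(1+\log N)^2\\
&\le\left(1+\frac{2(1+\log N)^2}{N}\right)\log\binom Nn .
\end{align*}
\end{thm}

\begin{proof}[\bf Proof]
Now let $\Psi(a,b)=(\sqrt a-\sqrt b)^2$. By continuity (\ref{eq:L}) extends to all $g\ge0$. If $g$ has mean one and is supported on a single sample, then $\Ent(g)=\log\binom Nn$ and $\cD(g)=1$. This gives the lower bound.

For the upper bound we verify the hypothesis of Lemma \ref{lem:LY}. By homogeneity we may take $g>0$ with $Eg=1$. For $n$-sets $x$ and $y$ write $x\sim y$ if they differ by one exchange. Put
\[
u(x)\equiv\sqrt{g(x)\Big/\tbinom Nn},\qquad\pi_i\equiv\sum_{x\ni i}u(x)^2,\qquad R\equiv\sum_{x\sim y}u(x)u(y),
\]
where the last sum is over ordered pairs. Then $\pi_i=pa_i$, $1-\pi_i=qb_i$ and $\av{\pi_i}=p$. Hence
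\begin{equation}\label{eq:dict}
\av{H_p(a_i,b_i)}=h(p)-\av{h(\pi_i)},\qquad\cD\equiv\cD(g)=1-\frac R{mn}.
\end{equation}
We must bound $R$ in terms of the $\pi_i$.

\smallskip\noindent\emph{Step 1: exchanges involving one item.}
Fix $i$. Let $K_i$ be the part of $R$ with $i\in x$ and $i\notin y$. Let $R_i^{\rm in}$ and $R_i^{\rm out}$ be the parts with $i$ in both sets and in neither. Then
\[
R=2K_i+R_i^{\rm in}+R_i^{\rm out},\qquad\sum_iK_i=R .
\]
In the next display, $z$ runs over the $(n-1)$-sets avoiding $i$, and $y$ over the $n$-sets avoiding $i$. By the Cauchy--Schwarz inequality,
\begin{align*}
K_i^2&=\Big(\sum_zu(z\cup\{i\})\sum_{y\supset z}u(y)\Big)^2\\
&\le\pi_i\sum_z\Big(\sum_{y\supset z}u(y)\Big)^2=\pi_i\{n(1-\pi_i)+R_i^{\rm out}\}.
\end{align*}
For the last equality, note that each $y$ contains $n$ sets $z$. Two distinct sets $y,y'$ contain exactly one common $z$ if $y\sim y'$, and none otherwise.

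Passing to complements gives $K_i^2\le(1-\pi_i)\{m\pi_i+R_i^{\rm in}\}$. Multiply the first inequality by $1-\pi_i$, multiply the second by $\pi_i$, and add. The result is
\begin{equation}\label{eq:key}
K_i^2\le\pi_i(1-\pi_i)(R+d_i),
\end{equation}
where
\[
d_i\equiv n(1-\pi_i)+m\pi_i-2K_i=\sum_{x\sim y,\ i\in x\setminus y}(u(x)-u(y))^2\ge0 .
\]
Summing over $i$ gives $\sum_id_i=2mn-2R=2mn\cD$.

\smallskip\noindent\emph{Step 2: summing over the items.}
Let $\omega(x)\equiv x(1-x)/h(x)$ for $0<x<1$. Then
\[
\frac1{\omega(x)}=\frac1{\ell(x)}+\frac1{\ell(1-x)},\qquad\text{where}\quad\ell(x)\equiv\frac{x-1}{\log x}=\int_0^1x^s\,ds .
\]
The function $\ell$ is concave. The function $(a,b)\mapsto ab/(a+b)$ is concave and increasing in each variable. Hence $\omega$ is concave. It is also symmetric about $1/2$, so $\omega\le1/(4\log2)<1/2$.

By (\ref{eq:key}), the Cauchy--Schwarz inequality and Jensen's inequality,
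\begin{align*}
R^2=\Big(\sum_iK_i\Big)^2&\le\sum_ih(\pi_i)\ \sum_i\omega(\pi_i)(R+d_i)\\
&\le N\av{h(\pi_i)}\{N\omega(p)R+mn\cD\}.
\end{align*}
Put $r=R/(mn)=1-\cD$ and $\delta=1/(N\omega(p))$. Since $N^2\omega(p)h(p)=mn$, this reads
\[
\frac{\av{h(\pi_i)}}{h(p)}\ge\frac{r^2}{r+\delta\cD}\ge r-\delta\cD=1-(1+\delta)\cD .
\]
Moreover $\omega(p)\ge\omega(1/N)$, so that
\[
\delta\le\frac{\log N}{N-1}+\log\frac N{N-1}\le\frac{1+\log N}{N-1}.
\]
By (\ref{eq:dict}), Lemma \ref{lem:LY} therefore applies with
\[
\gamma_{n,m}=h(p)\left(1+\frac{1+\log N}{N-1}\right).
\]

\smallskip\noindent\emph{Step 3: summing over the induction.}
Given which of the items $s+1,\dots,N$ are sampled, item $s$ is sampled with probability $p_s$. The chain rule for Shannon entropy thus gives $\sum_sEh(p_s)=\log\binom Nn$. Also $Eh(p_s)\le h(p)$ by concavity. Hence
\[
L_{n,m}\le\log\binom Nn+h(p)\sum_{s=2}^N\frac{1+\log s}{s-1}\le\log\binom Nn+h(p)(1+\log N)^2 .
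\]
Finally, $\binom Nn\ge p^{-n}$ and $\binom Nn\ge q^{-m}$ give $Nh(p)\le2\log\binom Nn$. This proves the last inequality of the theorem.
\end{proof}

\section{The logarithmic Sobolev constant for $k$ samples}

Let $\bn=(n_1,\dots,n_k)$ consist of $k\ge2$ positive integers with sum $N$. Let $\bS=(S_1,\dots,S_k)$ be a uniformly random allocation of $[N]$ to samples of these sizes. Let $\bS^{ij}$ be the allocation with items $i$ and $j$ exchanged. Define $\Lambda(\bn)$ as the smallest constant such that, for all $g\ge0$,
\[
\Ent(g)\le\Lambda(\bn)\,\cT(g),\qquad\cT(g)\equiv\frac12\sum_{i<j}E\big(\sqrt{g(\bS)}-\sqrt{g(\bS^{ij})}\big)^2 .
\]
For two samples, $\Lambda(n,m)=L_{n,m}/(mn)$.

Call $\br=(r_1,\dots,r_j)$ a \emph{pooling} of $\bn$ if $j\ge2$ and the $r_a$ are the sums of the entries of $\bn$ over the blocks of a partition of $[k]$. This includes $\br=\bn$. Put
\[
\binom N\br\equiv\frac{N!}{r_1!\cdots r_j!},\qquad e(\br)\equiv\sum_{a<b}r_ar_b,\qquad
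\Lambda^*(\bn)\equiv\max_{\br}\frac{\log\binom N\br}{e(\br)},
\]
where the maximum is over all poolings of $\bn$.

\begin{thm}\label{thm:multi}
As $N\to\infty$, uniformly in $2\le k\le N$ and in $\bn$,
\[
\Lambda^*(\bn)\le\Lambda(\bn)\le(1+o(1))\,\Lambda^*(\bn).
\]
\end{thm}

\begin{proof}[\bf Proof]
Fix a pooling $\br$. Let $g$ be the indicator that the pooled samples equal prescribed sets, normalized to have mean one. Then $\Ent(g)=\log\binom N\br$ and $\cT(g)=e(\br)$. This proves the lower bound.

For the upper bound, fix $g\ge0$. For $U\subset[k]$ put $S_U=\bigcup_{a\in U}S_a$ and $n_U=|S_U|$. For disjoint $U,V$ put
\[
t(U,V)\equiv\frac12E\sum_{i\in S_U,\ j\in S_V}\big(\sqrt{g(\bS)}-\sqrt{g(\bS^{ij})}\big)^2 .
\]
This is additive in each argument, and $\cT(g)=\sum_{a<b}t(\{a\},\{b\})$.

We pool the samples in an order that depends on $g$, by the average linkage rule of cluster analysis. Let $\cP_0$ be the partition of $[k]$ into singletons. For $l=1,\dots,k-1$, choose two blocks $U_l,V_l$ of $\cP_{l-1}$ that minimize $t(U,V)/(n_Un_V)$. Call the minimum $v_l$, and merge these two blocks to form $\cP_l$. Each ratio for $\cP_l$ is a weighted average of ratios for $\cP_{l-1}$. Consequently
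\[
0\equiv v_0\le v_1\le\dots\le v_{k-1}.
\]
Every pair of samples is joined at exactly one stage, so
\begin{equation}\label{eq:T}
\cT(g)=\sum_{l=1}^{k-1}n_{U_l}n_{V_l}\,v_l .
\end{equation}

Let $\cF_l$ be generated by the sets $S_U$, $U\in\cP_l$, and let $g_l=E(g\mid\cF_l)$. Then
\[
\Ent(g)=\sum_{l=1}^{k-1}E\Ent(g_{l-1}\mid\cF_l).
\]
Given $\cF_l$, the variable $g_{l-1}$ is a function of $S_{U_l}$, which is a uniform sample from $S_{U_l}\cup S_{V_l}$. We may therefore apply (\ref{eq:L}) conditionally, with the constant $L_l\equiv L_{n_{U_l},n_{V_l}}$.

For fixed $i$ and $j$, the event $\{i\in S_{U_l},\,j\in S_{V_l}\}$ belongs to $\cF_{l-1}$, and $g_{l-1}(\bS^{ij})=E\{g(\bS^{ij})\mid\cF_{l-1}\}$. Since $(\sqrt a-\sqrt b)^2$ is jointly convex, replacing $g$ by $g_{l-1}$ does not increase $t(U_l,V_l)$. It follows that
\begin{equation}\label{eq:E}
\Ent(g)\le\sum_{l=1}^{k-1}L_l\,v_l .
\end{equation}
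Let $\br_l$ be the pooling given by $\cP_{l-1}$. Summing (\ref{eq:T}) and (\ref{eq:E}) by parts,
\begin{equation}\label{eq:abel}
\cT(g)=\sum_l(v_l-v_{l-1})\,e(\br_l),\qquad\Ent(g)\le\sum_l(v_l-v_{l-1})\sum_{s\ge l}L_s .
\end{equation}

Fix $\zeta>0$. By Theorem \ref{thm:lsi} there is a constant $C_\zeta$ such that
\[
L_{a,b}\le(1+\zeta)\log\binom{a+b}a+C_\zeta\qquad\text{for all }a,b\ge1.
\]
Suppose that $\br_l$ has $j$ entries. There are then $j-1$ merges with $s\ge l$, and the product of their binomial coefficients is $\binom N{\br_l}$. Since $a!\,b!\le(a+b-1)!$ for $a,b\ge1$, we also have
\[
\binom N{\br_l}\ge\frac{N!}{(N-j+1)!}\ge(N!)^{(j-1)/N},
\]
and hence $\log\binom N{\br_l}\ge(j-1)(\log N-1)$. Therefore, for $N\ge3$,
\begin{align*}
\sum_{s\ge l}L_s&\le(1+\zeta)\log\binom N{\br_l}+C_\zeta(j-1)\\
&\le\Big(1+\zeta+\frac{C_\zeta}{\log N-1}\Big)\Lambda^*(\bn)\,e(\br_l).
\end{align*}
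By (\ref{eq:abel}), $\Lambda(\bn)/\Lambda^*(\bn)\le1+\zeta+C_\zeta/(\log N-1)$. Let $N\to\infty$ and then $\zeta\to0$.
\end{proof}

For $k$ samples of equal size the maximum can be evaluated. Every pooling then has $r_a/N\ge1/k$, and $\log(1/x)/(1-x)$ is decreasing on $(0,1)$. So
\[
\log\binom N\br\le\sum_ar_a\log\frac N{r_a}\le\frac{k\log k}{k-1}\sum_ar_a\Big(1-\frac{r_a}N\Big)=\frac{2k\log k}{(k-1)N}\,e(\br).
\]
By Stirling's formula, $\br=\bn$ attains this bound asymptotically. Thus
\[
\Lambda(\bn)\sim\frac{2k\log k}{(k-1)N}.
\]
The case $k=N$ is the random transposition shuffle, for which $\Lambda\sim2(\log N)/N$.

For unequal sizes pooling can be necessary. If $\bn=(1,s,s)$, the unpooled ratio is of order $1/N$, while the pooling $(1,2s)$ gives $(\log N)/(N-1)$.

\section{Comparisons and remaining questions}

\subsection{Comparisons: entropy constants}

Theorem \ref{thm:mlsi} shows that both ends of (\ref{eq:oldM}) occur asymptotically: the lower end when $p\to1/2$, and the upper end when $p\to0$ or $1$. At every sampling fraction, functions of the single indicator $1\{1\in S\}$ are asymptotically extremal, just as for independent Bernoulli sampling.

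The logarithmic Sobolev constant behaves differently. Functions of one indicator give only
\[
\frac N{mn}L_{n,m}\ge\frac{\log(q/p)}{q-p},
\]
which is the two-point constant \cite{DS} and equals $2$ at $p=1/2$. By Theorem \ref{thm:lsi}, the true limit for fixed $p$ is $h(p)/(pq)$. The following table compares the limiting values for $NL_{n,m}/(mn)$.
\[
\begin{array}{|l|ccc|}\hline
p&1/2&1/4&1/10\\\hline
\text{independent Bernoulli sampling}&2.000&2.197&2.747\\
\text{true limit (Theorem \ref{thm:lsi})}&2.773&2.999&3.612\\
\text{upper bound (\ref{eq:oldL})}&4.000&4.327&5.211\\\hline
\end{array}
\]

For $k$ samples, Filmus, O'Donnell and Wu \cite{FOW} proved a logarithmic Sobolev inequality, and Salez \cite{Sa} found the right order:
\[
\log\frac N{\min_an_a}\le N\Lambda(\bn)\le\frac4{\log2}\,\log\frac N{\min_an_a}.
\]
Pooling of samples is already used in that line of work. The new step in Theorem \ref{thm:multi} is to let $g$ determine the order of pooling.

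The role of point masses was brought out by Bristiel and Caputo \cite{BC}. They showed that point masses are exactly extremal for a related inequality, with two-point entropies in place of squared differences, for two samples and for permutations. They also discuss the corresponding problem for $k$ samples. The factor $1/\log2$ in (\ref{eq:oldL}) is the cost of passing from their inequality to (\ref{eq:L}).

Caputo and Salez \cite{CS} bound the entropy of a function of $S$ by resampling the sample only. Theorem \ref{thm:tens}B shows that, at a fixed sampling fraction, no bound in terms of $H^-$ alone can reach the factor $n(1-f_n)$.

\subsection{Comparisons: exponential bounds}

Bardenet and Maillard \cite{BM} proved Bernstein--Serfling bounds for sums. For nonlinear statistics, El-Yaniv and Pechyony \cite{EP} obtained a bounded differences inequality that has a finite-sampling correction but does not use variances. Bounds that use variances or local increments appear in \cite{TBK,SS,Po}. Corollary \ref{cor:ben} combines the two features. In part B the variance term is asymptotic to $n(1-f_n)\sigma_N^2$ whenever $(m\wedge n)/\log N\to\infty$. In that range it extends the hypergeometric Bennett bound of \cite{GW} to Lipschitz functions of vector sums.

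These bounds are centered at the mean and contain lower order terms, so they do not imply the exact Kolmogorov--Smirnov inequalities conjectured in \cite{GW}. We have also not determined $M_{n,m}$ and $L_{n,m}$ exactly for finite $N$, or the analogue of Theorem \ref{thm:mlsi} for $k$ samples. The known value $L_{1,N-1}=(N-1)\log(N-1)/(N-2)$, valid for $N\ge3$ \cite{DS}, suggests that the error term in Theorem \ref{thm:lsi} can be reduced.

\medskip\noindent
{\bf Conjecture:} There is an absolute constant $C$ such that $L_{n,m}\le\log\binom Nn+C$ for all $m,n\ge1$.

\end{document}
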